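# Linnik Kernels Are the Only Point Spread Functions With a Benign Variable Projection Landscape on Every Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimation of the width of a point spread function (PSF) from a train of spikes with known locations and unknown amplitudes is considered. The kernels whose variable projection loss has no spurious local minimizer, *whatever the support and the amplitudes*, are determined. They are exactly the Linnik kernels, with Fourier transform $1/(1+|c\omega|^\alpha)$. For these, the loss is strictly unimodal over all widths, with no separation condition. Every other kernel admits a spurious minimizer behind a barrier that exceeds its loss by an arbitrarily large factor. Among the $u$-Laplace kernels, only $u=1$ is benign. For this kernel, a global guarantee in noise is established for any number of groups, and only spikes of *different* groups need to be separated. Gaussian, Lorentzian and Voigt lines are shown to fail even with positive amplitudes.

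**Keywords:** non-convex optimization; PSF unmixing; variable projection method; global landscape; Linnik kernel

## 1. Introduction

PSF unmixing seeks the shapes and amplitudes of several groups of blurred spikes whose locations are known. A typical example is a spectrum in which each chemical species emits lines of a common, unknown width. The variable projection method (VarPro) [1] eliminates the amplitudes and leaves a non-convex loss in the widths.

The available guarantees are local. Michelena, Ferreira Da Costa and Picheral [2, 3, 4] bound the radius of strong convexity around the ground truth through coherence functions, which are controlled by the minimal separation of the support. Their experiments in [3] on the $u$-Laplace kernels $\exp(-(|t|/\theta)^u)$ favor large values of $u$. A local basin under a separation condition is also obtained in [5] for unknown spike locations. Preliminary experiments in [6] suggest that some parametric kernels give benign deconvolution landscapes.

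This paper asks which kernels need neither an initialization nor a separation condition. Theorem 1 gives the complete answer for scale families. It singles out $u=1$, the least favorable of the kernels tested in [3]. Theorem 2 extends the positive part to noise and to several groups. It replaces the local basin by the whole parameter box and allows arbitrarily close spikes within each group.

The positive results use the fact that the ratio of the trial and true filters is a positive operator. This idea is classical for output-error criteria in system identification [7, 8]. An advantage of the Laplace kernel over the Gaussian was also found, for a different objective, in kernel feature selection [9]. To our knowledge, neither direction of the classification was known.

Section 2 sets up the problem and Section 3 states the results. Sections 4 and 5 contain the proofs. Section 6 treats the usual line shapes.

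## 2. Problem Formulation

**Signal and measurement model.** A kernel $g\in L^1(\mathbb R)$ is *admissible* if it is real and even, and its Fourier transform $G(\omega)=\int g(t)e^{-i\omega t}dt$ satisfies
$$G(0)=1,\qquad |G(\omega)|\le C(1+|\omega|)^{-\beta_0}\quad\text{for some }\beta_0>\tfrac12 .$$
Every even probability density of bounded variation is admissible. Set $g_\theta=\theta^{-1}g(\cdot/\theta)$ and $G_\theta=G(\theta\,\cdot)$. For $\mathcal T\subset\mathbb R$, let $V_\theta(\mathcal T)$ be the closed span in $L^2(\mathbb R)$ of the translates $g_\theta(\cdot-t)$, $t\in\mathcal T$.

Given known, finite and disjoint supports $\mathcal T_1,\dots,\mathcal T_p$, we observe
$$x=\sum_{i=1}^p x_i^\star+w,\qquad 0\ne x_i^\star\in V_{\theta_i^\star}(\mathcal T_i),$$
where all signals are real and $w\in L^2(\mathbb R)$ is noise. This is the model of [3] in the limit of fine sampling over a long window. Finite sampling is discussed in Section 6.

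**The variable projection method.** The loss is
$$\mathcal L(\boldsymbol\theta)=\tfrac12\operatorname{dist}\Big(x,\ \sum_{i=1}^p V_{\theta_i}(\mathcal T_i)\Big)^2 .$$
A local minimizer is *spurious* if it is not global. A kernel is *benign* if, for $p=1$ and $w=0$, no choice of support, amplitudes and $\theta^\star$ produces a spurious local minimizer in $(0,\infty)$.

## 3. Global Landscape of the VarPro Estimator

### 3.1 Preliminaries

**Linnik kernels.** These are given by $G(\omega)=1/(1+|c\omega|^\alpha)$ with $c>0$ and $\alpha>\frac12$. They are probability densities for $\alpha\le2$ [10]. The case $\alpha=2$, $c=1$ is the Laplace kernel $\frac12e^{-|t|}$.

**Group separation.** Let $\Delta$ be the smallest distance between two spikes of *different* groups.

**Sensitivity.** Differentiate $x_i^\star$ with respect to $\log\theta_i^\star$ at fixed amplitudes, and let $\sigma_i$ be the distance from the result to $V_{\theta_i^\star}(\mathcal T_i)$. For an isolated group in unit white noise, $\sigma_i^{-2}$ is the Cramér–Rao bound on $\log\theta_i^\star$.

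### 3.2 Main Results

**Theorem 1 (Classification of benign kernels).** *An admissible kernel is benign if and only if it is a Linnik kernel. More precisely, let $p=1$ and $w=0$.*

*(i) If $g$ is a Linnik kernel, then for every support, all amplitudes and every $\theta\neq\theta^\star$, we have $\mathcal L(\theta)>0$ and*
$$\frac{(\theta^\star)^\alpha}{\theta^\alpha-(\theta^\star)^\alpha}\ \le\ \frac{\theta\,\mathcal L'(\theta)}{2\alpha\,\mathcal L(\theta)}\ \le\ \frac{\theta^\alpha}{\theta^\alpha-(\theta^\star)^\alpha}. \tag{1}$$
*In particular, $\mathcal L'(\theta)$ has the sign of $\theta-\theta^\star$.*

*(ii) Otherwise, for every $A\ge1$ there are a finite support, amplitudes, and widths $\theta'<\theta_1<\theta^\star$ such that $\theta'$ is a local minimizer and $0<A\,\mathcal L(\theta')<\mathcal L(\theta_1)$.*

There is thus no intermediate behavior: either the loss is always unimodal, or its barriers are arbitrarily high relative to the minima they protect.

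For the next result, let $\Theta=[\theta_-,\theta_+]$ contain the true widths and set $R=(\theta_+/\theta_-)^\alpha$. A point $\boldsymbol\theta\in\Theta^p$ is *stationary* if $\nabla\mathcal L(\boldsymbol\theta)^\top(\boldsymbol\theta'-\boldsymbol\theta)\ge0$ for all $\boldsymbol\theta'\in\Theta^p$.

**Theorem 2 (Global guarantee for unmixing).** *There is an absolute constant $C_0$ with the following property. Assume that either*

*(a) $p=1$ and $g$ is a Linnik kernel, or*

*(b) $p$ is arbitrary, $g$ is the Laplace kernel, and $\Delta\ge C_0\,\theta_+\log(2R)$.*

*Then every $\sigma_i$ is positive, and every stationary point in $\Theta^p$ satisfies*
$$\Big(\sum_{i=1}^p\sigma_i^2\log^2\frac{\theta_i}{\theta_i^\star}\Big)^{1/2}\le3R^{3/2}\|w\|. \tag{2}$$
*Without noise, $\boldsymbol\theta^\star$ is the only stationary point.*

The hypotheses do not involve the number of spikes, their amplitudes, or their spacing within a group.

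Some separation between groups is necessary. If two one-spike groups with distinct widths share a location, swapping the widths gives a second isolated zero of the loss. A local minimizer persists near it when the spikes are moved slightly apart.

## 4. Proof of Theorems 1(i) and 2

Let $g$ be a Linnik kernel, with $c$ absorbed into the widths. Let $K_\theta$ denote convolution with $g_\theta$, so that $0\preceq K_\theta\preceq I$. Define
$$\rho_i=(\theta_i^\star/\theta_i)^\alpha,\qquad \kappa_i=\max(\rho_i,1/\rho_i),\qquad B_i=\rho_iI+(1-\rho_i)K_{\theta_i}.$$
The Fourier multiplier of $B_i$ is $G_{\theta_i}/G_{\theta_i^\star}$. Hence $B_i$ maps $V_{\theta_i^\star}(\mathcal T_i)$ onto $V_{\theta_i}(\mathcal T_i)$, and its spectrum lies between $1$ and $\rho_i$.

The atoms are linearly independent in both cases of Theorem 2. In case (b), this is because their kinks are at distinct points. Write the projection of $x$ as $\sum_i v_i$ with $v_i\in V_{\theta_i}(\mathcal T_i)$, and set
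$$e_i=x_i^\star-v_i,\qquad r=x-\sum_iv_i=\sum_ie_i+w .$$

**Lemma 1.** *For each $i$, we have $\sigma_i>0$ and*
$$(1-\rho_i)\,\theta_i\,\partial_i\mathcal L=\alpha\langle r,B_ie_i\rangle, \tag{3}$$
$$\|e_i\|\ge\kappa_i^{-1/2}\sigma_i\,|\log(\theta_i/\theta_i^\star)|. \tag{4}$$

*Proof.* We have $\theta\,\partial_\theta G_\theta=\alpha(G_\theta-1)G_\theta$. Since the amplitudes are optimal and $r\perp v_i$, this gives $\theta_i\partial_i\mathcal L=-\alpha\langle r,K_{\theta_i}v_i\rangle$. Therefore
$$(1-\rho_i)\theta_i\partial_i\mathcal L=-\alpha\langle r,B_iv_i\rangle .$$
Now $B_ix_i^\star\in V_{\theta_i}(\mathcal T_i)$ is orthogonal to $r$, which yields (3).

Drop the index $i$. The same derivative formula gives $\sigma=\alpha\operatorname{dist}(K_{\theta^\star}x^\star,V_{\theta^\star})$. If $\sigma=0$, then $\widehat{x^\star}$ is a finite sum of exponentials that lies in $L^2$. It must then vanish, which is excluded.

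Let $\psi\perp V_{\theta^\star}$ be a unit vector. Then $B^{-1}\psi\perp V_\theta$, where $B^{-1}=\rho^{-1}I+(1-\rho^{-1})K_{\theta^\star}$. Thus
$$\|e\|\ge\frac{|\langle x^\star,B^{-1}\psi\rangle|}{\|B^{-1}\psi\|}\ge\frac{|1-\rho^{-1}|}{\max(1,\rho^{-1})}\,|\langle K_{\theta^\star}x^\star,\psi\rangle| .$$
The prefactor equals $1-\kappa^{-1}\ge\kappa^{-1/2}\log\kappa$. Maximizing over $\psi$ gives (4). ∎

**Proof of Theorem 1(i).** Here $e=r$, which is nonzero for $\theta\ne\theta^\star$ by (4). Identity (3) becomes
$$\frac{\theta\mathcal L'}{2\alpha\mathcal L}=\frac{\rho}{1-\rho}+\frac{\langle r,K_\theta r\rangle}{\|r\|^2}.$$
The last term lies in $[0,1]$, which proves (1). ∎

For several groups, the errors $e_i$ must be shown to be nearly orthogonal. The next lemma does so without reference to the amplitudes, which may be large and nearly cancel.

**Lemma 2.** *Let $\mathcal S$ be a nonempty finite set, $\delta(t)=\operatorname{dist}(t,\mathcal S)$, and $a,b\in(0,1]$. Let $\mathcal D=(1-a^2\partial_t^2)(1-b^2\partial_t^2)$. If $f\in L^2$ and $\mathcal Df=0$ outside $\mathcal S$, then $\|e^{\delta/2}f\|\le C\|f\|$ for an absolute constant $C$.*

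*Proof.* A fundamental solution of $\mathcal D$ is
$$\Gamma(s)=\frac{ae^{-|s|/a}-be^{-|s|/b}}{2(a^2-b^2)},$$
extended by continuity to $a=b$. The mean value theorem in the variable $a^2$ gives $|\Gamma^{(j)}(s)|\le Ce^{-3|s|/4}$ for $|s|\ge1$ and $j\le3$.

Fix $t$ with $\delta=\delta(t)\ge2$. Take a smooth cutoff $\zeta$ that equals $1$ on $|s|\le\delta-1$, is supported in $|s|<\delta$, and has derivatives up to order four bounded by an absolute constant. Then $\mathcal D(\zeta\Gamma)$ is the Dirac mass plus a function supported in $|s|<\delta$ and bounded by $Ce^{-3\delta/4}$. Its pairing with $f(t+\cdot)$ is zero, so
$$e^{\delta(t)/2}|f(t)|\le C\int e^{-|s|/4}|f(t+s)|\,ds .$$
Young's inequality controls the region $\delta\ge2$. Elsewhere the weight is at most $e$. ∎

**Proof of Theorem 2.** Set $f_i=\rho_i^{-1/2}B_ie_i$, $E^2=\sum\|e_i\|^2$ and $F^2=\sum\|f_i\|^2$. The spectrum of $\rho_i^{-1/2}B_i$ lies in $[R^{-1/2},R^{1/2}]$, so
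$$\sum_i\langle e_i,f_i\rangle\ge R^{-1/2}E^2,\qquad F\le R^{1/2}E .$$
We claim that
$$\sum_{i\ne j}|\langle e_j,f_i\rangle|\le\frac{EF}{2R},\qquad\sum_{i\ne j}|\langle f_j,f_i\rangle|\le\frac{F^2}{2R}. \tag{5}$$

There is nothing to prove in case (a). In case (b), rescale so that $\theta_+=1$. Lemma 2 applies with $\mathcal S=\mathcal T_i$ to $e_i$, taking $(a,b)=(\theta_i,\theta_i^\star)$. It also applies to $f_i\in V_{\theta_i}+K_{\theta_i}V_{\theta_i}$, taking $a=b=\theta_i$.

Put $u_i(t)=e^{-\operatorname{dist}(t,\mathcal T_i)/2}$ and $q=e^{-\Delta/4}\le\frac12$. The $m$-th closest group to $t$ is at distance at least $(m-1)\Delta/2$. Hence
$$\sum_{i\ne j}u_i^2u_j^2\le\frac{2q^2}{(1-q^2)^2}\le4q^2 .$$
By Cauchy–Schwarz, at every $t$,
$$\sum_{i\ne j}|e_jf_i|\le2q\Big(\sum_j|e_j/u_j|^2\Big)^{1/2}\Big(\sum_i|f_i/u_i|^2\Big)^{1/2}.$$
Integrating and using Lemma 2 bounds the first sum in (5) by $CqEF$. The second is bounded by $CqF^2$ in the same way. This proves (5) for $C_0$ large.

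At a stationary point, $(\theta_i-\theta_i^\star)\partial_i\mathcal L\le0$ for every $i$, so $\langle r,f_i\rangle\le0$ by (3). Summing over $i$ and using (5) gives
$$0\ge\tfrac12R^{-1/2}E^2-\sqrt{3/2}\,R^{1/2}E\,\|w\| .$$
Hence $E\le3R\|w\|$, and (4) gives (2). ∎

## 5. Proof of Theorem 1(ii)

We show that bounded barriers imply a three-point inequality. This inequality is then tested on three kinds of supports: a lattice, a periodically punctured lattice, and the complement of a short interval.

Functions may now be complex. Given $\theta_0<\theta_1<\theta_2$, write $G_j=G_{\theta_j}$ and $d_j(f)=\operatorname{dist}(f,V_{\theta_j}(\mathcal T))$. Note that $\psi\perp V_\theta(\mathcal T)$ exactly when $g_\theta*\psi$ vanishes on $\mathcal T$.

### 5.1 A Three-Point Inequality

Until Section 5.5, assume that there is $A\ge1$ such that
$$d_1(f)\le A\,d_0(f)\quad\text{for all finite }\mathcal T,\text{ all }\theta_0<\theta_1<\theta_2,\text{ and all real }f\in V_{\theta_2}(\mathcal T). \tag{6}$$
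We will deduce that $g$ is a Linnik kernel.

Squared distances add over real and imaginary parts, so (6) also holds for complex $f$. Applying it to the projection of an arbitrary $f\in L^2$ onto $V_{\theta_2}(\mathcal T)$ gives
$$d_1(f)\le(A+1)\big(d_0(f)+d_2(f)\big). \tag{7}$$
Exhausting a countable dense subset of $\mathcal T$ by finite sets extends (7) to every $\mathcal T\subset\mathbb R$.

### 5.2 Lattices

**Lemma 3.** *Under (7), one of the following holds.*

*(C) $G$ has compact support.*

*(R) $G>0$, and for every $\lambda>1$ we have $G(\lambda\xi)/G(\xi)\to0$ as $\xi\to\infty$. Moreover, $\sum_{n\ge m}G(n\xi)^2=o(G(\mu\xi)^2)$ for every integer $m$ and every $0<\mu<m$.*

*(P) $G>0$, and there are $C,N$ such that $C^{-1}\lambda^{-N}\le G(\lambda\xi)/G(\xi)\le C$ for all $\lambda\ge1$ and $\xi\ge0$.*

*Proof.* Let $\nu>2$ and $\mathcal T=(2\pi/\nu)\mathbb Z$. We use the projection formula for shift-invariant spaces [11]. If $\hat f$ is supported in an interval shorter than $\nu$, it gives
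$$\operatorname{dist}(f,V_\theta(\mathcal T))^2=\frac1{2\pi}\int|\hat f(\omega)|^2\Big(1-\frac{G_\theta(\omega)^2}{\sum_nG_\theta(\omega+n\nu)^2}\Big)d\omega,$$
with the convention $0/0=0$. Define
$$S_\nu(\xi)=\sum_{n\ne0}G((1+n\nu)\xi)^2,\qquad s_\nu(\xi)^2=\frac{S_\nu(\xi)}{S_\nu(\xi)+G(\xi)^2}.$$
The series converge locally uniformly. Concentrating $\hat f$ at $\omega=1$ in (7) therefore yields
$$s_\nu(\theta_1)\le(A+1)\big(s_\nu(\theta_0)+s_\nu(\theta_2)\big) \tag{8}$$
whenever the three denominators are nonzero.

Assume that (C) fails. Fix $\beta\in(\frac12,\beta_0)$ and set
$$H(\xi)=\max_{\omega\ge\xi}\omega^\beta|G(\omega)| .$$
This function is positive and nonincreasing. Call $\xi$ a *record* if $H(\xi)=\xi^\beta|G(\xi)|$. There are arbitrarily large records. Wherever $G(\xi)\ne0$,
$$s_\nu(\xi)\le Z_\nu\,\frac{H((\nu-1)\xi)}{\xi^\beta|G(\xi)|},\qquad Z_\nu^2=\sum_{n\ne0}|1+n\nu|^{-2\beta}, \tag{9}$$
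and $Z_\nu=O(\nu^{-\beta})$ as $\nu\to\infty$.

Choose $\xi_0\in(0,1)$ with $G>0$ on $[0,\xi_0]$. For $\xi>\xi_0$, apply (8) to $\xi_0$, $\xi$ and a larger record. This gives $s_\nu(\xi)\le CZ_\nu$ wherever $s_\nu(\xi)$ is defined. For all sufficiently large $\nu$, uniformly in $\xi$, it follows that $S_\nu(\xi)\le C\nu^{-2\beta}G(\xi)^2$. The last bound is trivial where $s_\nu(\xi)$ is undefined. Keeping the term $n=1$, we find $\lambda_0$ such that
$$|G(\lambda\xi)|\le C\lambda^{-\beta}|G(\xi)|\qquad(\lambda\ge\lambda_0,\ \xi>\xi_0). \tag{10}$$
A zero of $G$ would now force compact support. Hence $G>0$, and (10) gives
$$C^{-1}H(\lambda_0\xi)\le\xi^\beta G(\xi)\le H(\xi)\qquad(\xi>\xi_0).$$

Suppose first that $\inf_{\xi\ge1}H(2\xi)/H(\xi)>0$. Then $G(\xi)$ is comparable to $\xi^{-\beta}H(\xi)$ on $[1,\infty)$, and (P) follows.

Otherwise, telescoping shows that $\liminf_{\xi\to\infty}H(\lambda\xi)/H(\xi)=0$ for every $\lambda>1$. Replacing $\xi$ by a record $\xi'\ge\xi$ with $H(\xi')=H(\xi)$ does not increase this ratio. By (9) with $\nu=\lambda+1$, the function $s_\nu$ tends to zero along a sequence going to infinity. By (8), it tends to zero as $\xi\to\infty$. The term $n=-1$ gives $G(\lambda\xi)/G(\xi)\to0$. The statement about sums follows from (10) by dominated convergence, so (R) holds. ∎

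### 5.3 Punctured Lattices

Fix a Schwartz function $\chi\ge0$ with $\|\chi\|=1$ and $\hat\chi$ supported in $[-1,1]$. Let $\chi_\varepsilon=\sqrt\varepsilon\,\chi(\varepsilon\,\cdot)$, and put
$$\tau_j(m)^2=\sum_{|n|\ge m}G_j(n)^2 .$$
The next lemma does not use (7).

**Lemma 4.** *Let $1\le k<J$ be integers, $h=\pi/J$, and $\mathcal T=\{h\ell:\ell\in\mathbb Z,\ 2J\nmid\ell\}$. Assume that $G_2(k)\ne0$ and that $G_1(n)\ne0$ for all integers $|n|\le J$. Set $f_\varepsilon(t)=(1-G_0(k)\cos kt)\chi_\varepsilon(t)$. As $\varepsilon\to0$,*
$$\begin{aligned}
\limsup d_0(f_\varepsilon)&\le\tau_0(2J-k),\\
\limsup d_2(f_\varepsilon)&\le\big(1+|G_0(k)/G_2(k)|\big)\,\tau_2(J),\\
\liminf d_1(f_\varepsilon)&\ge\big|1-G_0(k)/G_1(k)\big|\Big(\sum_{|n|\le J}G_1(n)^{-2}\Big)^{-1/2}.
\end{aligned}$$

*Proof.* Let $(b_n)$ be a $2J$-periodic sequence whose sum over a period is zero. The amplitudes
$$\eta_\ell=h\,\chi_\varepsilon(h\ell)\sum_{n\bmod2J}b_ne^{inh\ell}$$
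are summable and vanish when $2J\mid\ell$. Thus $y=\sum_\ell\eta_\ell\,g_\theta(\cdot-h\ell)$ belongs to $V_\theta(\mathcal T)$. Poisson summation gives $\hat y(\omega)=G_\theta(\omega)\sum_{n\in\mathbb Z}b_n\hat\chi_\varepsilon(\omega-n)$. Therefore
$$\|f_\varepsilon-y\|^2\to\sum_{n\in\mathbb Z}|c_n-b_nG_\theta(n)|^2,$$
where $c_0=1$, $c_{\pm k}=-G_0(k)/2$, and the other $c_n$ are zero.

For $\theta_0$, take $b_0=1$ and $b_{\pm k}=-\frac12$. For $\theta_2$, put $\gamma=G_0(k)/G_2(k)$ and take $b_0=1$, $b_{\pm k}=-\gamma/2$ and $b_J=\gamma-1$. In both cases the other residues are zero. This gives the two upper bounds.

The trigonometric polynomial $D(t)=\sum_{|n|<J}e^{int}+\cos Jt$ vanishes on $\mathcal T$. For small $\varepsilon$, define $\psi$ by $\hat\psi=\widehat{D\chi_\varepsilon}/G_1$. Then $g_{\theta_1}*\psi=D\chi_\varepsilon$, so $\psi\perp V_{\theta_1}(\mathcal T)$. Finally,
$$\langle f_\varepsilon,\psi\rangle\to1-\frac{G_0(k)}{G_1(k)},\qquad\limsup\|\psi\|^2\le\sum_{|n|\le J}G_1(n)^{-2},$$
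which gives the lower bound. ∎

**Case (R) is impossible.** Take $k=1$, $J=2$ and $\theta_1=1.2\,\theta_0$. For large $\theta_0$, the lower bound in Lemma 4 is at least $G(2.4\,\theta_0)$. Indeed, its first factor tends to infinity and its second factor is comparable to $G(2.4\,\theta_0)$. The bound on $d_0$ is $\tau_0(3)=o(G(2.4\,\theta_0))$. For fixed $\theta_0$, the bound on $d_2$ tends to zero as $\theta_2\to\infty$, because $\tau_2(2)=o(G(\theta_2))$. This contradicts (7).

**Case (C) is impossible.** Rescale so that the largest point of the support of $G$ is $1$.

Suppose that $G$ vanishes near some $\xi\in(0,1)$. Choose $\theta_0<\theta_1=1<\theta_2$ with $G(\theta_0\xi)\ne0$ and $G(\theta_2\xi)\ne0$. Take $\mathcal T=\mathbb R$ and a nonzero $f$ with spectrum close to $\xi$. Then $d_0(f)=d_2(f)=0$ and $d_1(f)=\|f\|$, contradicting (7). So the zeros of $G$ are nowhere dense in $[0,1]$.

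Now take
$$\frac1{2J-k}<\theta_0<\theta_1<\frac1J<\theta_2<\frac1k .$$
The hypotheses of Lemma 4 hold for dense sets of $\theta_1$ and $\theta_2$, and both upper bounds are zero. By (7), $G(k\theta_0)=G(k\theta_1)$. By continuity, $G$ is constant on $(z/(2-z),z)$ for every rational $z=k/J\in(0,1)$. These intervals cover $(0,1)$. This is incompatible with $G(0)=1$ and $G(1)=0$.

### 5.4 A Short Gap

Only case (P) remains. Fix $\theta_0<\theta_1<\theta_2$, on which constants may now depend. Let $\mathcal T=\{|t|\ge\varepsilon\}$ and $m_\varepsilon=\sqrt\varepsilon\,G(1/\varepsilon)$.

Let $\hat f$ be bounded with compact support, and define smooth functions $a_j$ by $\hat a_j=\hat f/G_j$. Whenever $\phi=g_{\theta_j}*\psi$, we have $\langle f,\psi\rangle=\langle a_j,\phi\rangle$.

*Upper bound.* If $\psi\perp V_{\theta_j}(\mathcal T)$, then $\phi$ is supported in $[-\varepsilon,\varepsilon]$. Thus $|\hat\phi|^2\le\|\phi\|_1^2\le2\varepsilon\|\phi\|^2$. The frequencies $|\omega|\le1/\varepsilon$ therefore carry at most a fraction $2/\pi$ of the energy of $\phi$. At the other frequencies, (P) gives $G_j(\omega)\le CG(1/\varepsilon)$. Hence $\|\phi\|_1\le Cm_\varepsilon\|\psi\|$, and
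$$d_j(f)\le Cm_\varepsilon\max_{|t|\le\varepsilon}|a_j(t)| .$$

*Lower bound.* Let $\zeta$ be a smooth probability density supported in $(-1,1)$, and set $\hat\psi(\omega)=\hat\zeta(\varepsilon\omega)/G_1(\omega)$. By (P),
$$\frac1{G_1(\omega)}\le\frac{C(1+|\varepsilon\omega|)^N}{G(1/\varepsilon)},$$
so $\|\psi\|\le C/m_\varepsilon$. Since $g_{\theta_1}*\psi=\varepsilon^{-1}\zeta(\cdot/\varepsilon)$ vanishes on $\mathcal T$,
$$d_1(f)\ge C^{-1}m_\varepsilon\big(|a_1(0)|-O(\varepsilon)\big).$$

Insert both bounds in (7) and let $\varepsilon\to0$. We find that $a_0(0)=a_2(0)=0$ implies $a_1(0)=0$. Since $2\pi a_j(0)=\int\hat f/G_j$, linear algebra gives constants $c_0,c_2$ with
$$\frac1{G_1}=\frac{c_0}{G_0}+\frac{c_2}{G_2}.$$
Evaluating at the origin gives $c_0+c_2=1$.

Put $U=1/G-1$, and take $\theta_2=1$ and $\theta_1=\lambda<1$. Then
$$U(\lambda\omega)-U(\theta_0\omega)=c_2\big(U(\omega)-U(\theta_0\omega)\big).$$
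Fix $\omega_1$ with $U(\omega_1)\ne0$ and let $\theta_0\to0$. Then $c_2$ tends to $c(\lambda)=U(\lambda\omega_1)/U(\omega_1)$, and
$$U(\lambda\omega)=c(\lambda)U(\omega)\quad\text{for all }\omega .$$
The function $c$ is continuous and multiplicative on $(0,1]$, with $c(1)=1$. Hence $c(\lambda)=\lambda^\alpha$ and $U(\omega)=b|\omega|^\alpha$. Positivity and decay of $G$ force $b>0$ and $\alpha>\frac12$. So $g$ is a Linnik kernel.

### 5.5 The Spurious Minimizer

If $g$ is not a Linnik kernel, then (6) fails for every $A$. Taking $\theta^\star=\theta_2$, we obtain a finite instance with $\mathcal L(\theta_1)>A\,\mathcal L(\theta_0)$.

As $\theta\to0$, the normalized atoms become orthonormal and tend weakly to zero. Hence $\mathcal L(\theta)\to\frac12\|x\|^2\ge\mathcal L(\theta_1)$. There is therefore $\theta_{-1}<\theta_0$ with $\mathcal L(\theta_{-1})>\mathcal L(\theta_0)$.

Add one spike of small amplitude $\eta>0$ at a location tending to infinity. The new loss converges locally uniformly to $\mathcal L+\eta^2\mathcal L_1$, where $\mathcal L_1$ is the loss of a single unit spike. Distinct dilates of $G$ are not proportional, so $\mathcal L_1(\theta)>0$ for $\theta\ne\theta^\star$.

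For small $\eta$ and a remote location, both strict inequalities persist, and the new loss is positive on $[\theta_{-1},\theta_1]$. Its minimizer $\theta'$ on this interval is interior and has the required properties. ∎

## 6. Application to Usual Line Shapes

**The $u$-Laplace family.** These kernels are admissible after normalization and have finite positive variance. Thus $1-G(\omega)\sim c\omega^2$ at the origin, and a Linnik kernel among them must have $\alpha=2$. By Theorem 1, *the $u$-Laplace kernel is benign if and only if $u=1$.* This does not conflict with the local results of [3], which concern separated spikes.

**Spectral lines.** In emission spectroscopy the amplitudes are positive. This does not rescue the standard profiles.

**Proposition 1.** *Let $G(\omega)=e^{-a|\omega|-b\omega^2}$ with $a,b\ge0$ not both zero, which covers Gaussian, Lorentzian and Voigt lines. For every $A\ge1$, there is a noiseless instance with $p=1$ and positive amplitudes that has the following property. For some $\theta^\star<\theta_1<\theta'$, the width $\theta'$ is a local minimizer and $0<A\,\mathcal L(\theta')<\mathcal L(\theta_1)$.*

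*Proof.* These kernels satisfy (R). Use the construction that excluded (R), and let $y\in V_{\theta_0}(\mathcal T)$ be the approximant from Lemma 4. Its amplitudes are
$$\tfrac\pi2\,\chi_\varepsilon(\pi\ell/2)\big(1-\cos(\pi\ell/2)\big)\ge0,$$
that is, the repeated triplet $1:2:1$ under a slowly varying envelope.

The construction makes $d_1(f_\varepsilon)$ exceed $\|f_\varepsilon-y\|+d_2(f_\varepsilon)$ by any prescribed factor. We may therefore arrange that $d_1(y)>A\,d_2(y)$. This inequality survives truncation to a finite support, and a small perturbation making all amplitudes positive. Set $\theta^\star=\theta_0$, so that $\mathcal L(\theta_1)>A\,\mathcal L(\theta_2)$.

It remains to check that $\mathcal L(\theta)\to\frac12\|x\|^2$ as $\theta\to\infty$. An element of $V_\theta$ has spectrum $G_\theta Q$, where $Q$ is a sum of $M$ exponentials with coefficient vector $\boldsymbol\eta$. The first $M$ Taylor coefficients of $Q$ at zero determine $\boldsymbol\eta$. Hence, for large $\theta$,
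$$\int_{|\omega|\le1/\theta}|G_\theta Q|^2\ge c\,\theta^{1-2M}\|\boldsymbol\eta\|^2 .$$
The energy outside any fixed neighborhood of zero is at most $\|\boldsymbol\eta\|^2$ times a quantity exponentially small in $\theta$. So unit vectors of $V_\theta$ tend weakly to zero, which gives the limit. We conclude as in Section 5.5, on an interval to the right of $\theta_1$. ∎

**Finite sampling.** Fix an instance with $p=1$, $w=0$ and a $u$-Laplace kernel. As the window grows and the sampling step shrinks, the rescaled sampled loss of [3] converges to $\mathcal L$ in $C^2$ on compact intervals. The spurious minimizers of Theorem 1(ii) therefore persist. For $u=1$, we have $\mathcal L''(\theta^\star)=(\sigma_1/\theta^\star)^2>0$, so $\theta^\star$ remains the only stationary point on any fixed compact interval containing it. The sampling density needed for these statements depends on the instance.

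## 7. Conclusion

The scale families with a benign variable projection landscape on every support have been identified as the Linnik kernels. The deciding property is algebraic: the reciprocals of the dilated transfer functions span a two-dimensional space. For the Laplace kernel, this yields global unmixing guarantees with separation between groups only. The counterexamples for other kernels use many overlapping spikes, and their minimal size has not been determined. A full classification under positive amplitudes also remains open.
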